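# Rejection Sampling for an Extended Gamma Distribution with Acceptance Rates Uniformly Close to One

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider exact simulation from the density proportional to $t^{\alpha-1}\exp(-t-2\gamma\sqrt t)$ on $(0,\infty)$. Liu, Wichura and Drton obtained an acceptance rate of at least 0.8 when $\alpha\ge1/2$. For every integer $L\ge4$, every $\alpha>0$ and every real $\gamma$, we give an explicit mixture of at most $40L$ Gamma distributions, on the original or the square-root scale, whose acceptance rate is at least $1-e^{-L}$. The number of components has optimal worst-case order among mixtures of normal and Gamma instruments in which all but a bounded number of components are of one type and differ in only one natural parameter. For $\alpha>1/2$ we also show that a single shifted Gamma instrument has acceptance rate at least $1-1/(8\alpha-3)$ for all $\gamma$.

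**Keywords and phrases:** Gamma mixture, modified half-normal distribution, rejection sampling, trapezoidal rule.

## 1. Introduction

The extended Gamma distribution with parameters $\alpha>0$ and $\gamma\in\mathbb R$ has density

$$f(t\mid\alpha,\gamma)\propto t^{\alpha-1}\exp(-t-2\gamma\sqrt t),\qquad t>0.\tag{1.1}$$

If $T$ follows (1.1), then $X=\sqrt T$ has density proportional to $h(x)=x^{2\alpha-1}\exp(-x^2-2\gamma x)$. We say that $T$ is on the original scale and $X$ on the square-root scale. We ask how close to 1 the acceptance rate of a rejection sampler can be made, simultaneously for all parameters, and at what cost.

### 1.1. Motivation and earlier work

Distribution (1.1) is a full conditional for the alternative $t$-distribution of Finegold and Drton (2011). Liu, Wichura and Drton (2012) combine three instruments: Gamma distributions on either scale, and normal distributions on the square-root scale. Using monotonicity results and numerically computed crossing points, they obtain an acceptance rate of at least 0.8 for $\alpha\ge1/2$. Their worst-case rate tends to $\sqrt{2/3}$ as $\alpha\to\infty$. For $\alpha<1/2$, their rate tends to 0 as $\gamma\to-\infty$.

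Sun, Kong and Pal (2023) call the law of $X$ the modified half-normal distribution. In our parametrization, they prove the bounds 0.8 for $\alpha\ge2$, $\gamma<0$, and $1/\sqrt2$ for $\gamma\ge0$. Gao and Wang (2025) cover all parameters, with acceptance rate at least $1/e$.

Piecewise envelopes allow the rejection rate for a given target to be tuned; see Zhang and Reiter (2022) and Raim, Livsey and Irimata (2024). Transformed density rejection with $n$ pieces has rejection rate of order $n^{-2}$ under regularity conditions (Hörmann, Leydold and Derflinger, 2004). We use overlapping components instead, and obtain a rate that is exponential in $n$ and uniform in $(\alpha,\gamma)$. Exponential rates are familiar in approximation by finite normal mixtures (Ghosal and van der Vaart, 2001; Ma, Wu and Yang, 2024). Here the approximation must also dominate the target everywhere and be available without its normalizing constant.

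### 1.2. Four rejection samplers

Put

$$\psi(y)=y-1-\log y,\qquad x_0=\tfrac12\big(\sqrt{\gamma^2+4\alpha}-\gamma\big),\qquad c=|\gamma|x_0.$$

Since $x_0^2+\gamma x_0=\alpha$, the law of $X/x_0$ is proportional to $F(y)\,dy/y$, where

$$F(y)=\exp\{-\alpha\psi(y^2)+\gamma x_0(y-1)^2\}.\tag{1.2}$$

Write $\|G\|=\int_0^\infty G(y)\,dy/y$, and let $\mathcal G(r,\delta)$ be the Gamma distribution with shape $r$ and rate $\delta$. A *Gamma kernel* is a function $G(y)=wy^{qr}\exp(-\delta y^q)$ with $w,r,\delta>0$ and $q=2$ (original scale) or $q=1$ (square-root scale). It has $\|G\|=w\Gamma(r)/(q\delta^r)$, and a draw from it is $V^{1/q}$ with $V\sim\mathcal G(r,\delta)$. If a finite sum $Q$ of Gamma kernels satisfies $Q\ge F$, then Algorithm 1 is exact and has acceptance rate $\|F\|/\|Q\|$.

---

**Algorithm 1** (Gamma mixture rejection sampler)

**Input:** $\alpha>0$, $\gamma\in\mathbb R$, and an envelope $Q=\sum_iG_i\ge F$.

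1. Draw $i$ with probability $\|G_i\|/\|Q\|$.
2. Draw $Y$ from $G_i$, and $U\sim\mathrm{Uniform}(0,1)$.
3. If $U>F(Y)/Q(Y)$, return to step 1.

**Output:** $x_0^2Y^2$.

---

Throughout, $L\ge4$ is an integer and $\zeta=e^{-2L}$. The first three samplers are instances of Algorithm 1.

**a) Poisson mixture $\mathcal S_P$, for $\gamma<0$.** Put $\mu=2c$, $z=\mu y$, and

$$P(y)=F(y)e^{-z},\qquad u_\pm=1\pm2\sqrt{L/\mu},\qquad k_\pm=\mu u_\pm^2.$$

Each $P(y)z^k$ is a kernel on the original scale, with shape $\alpha+k/2$ and rate $\alpha+c$. For $u>0$, with $\nu=cu^2$ and $w=y/u$, define the sum of two kernels

$$D_u(y)=2\zeta e^{-\alpha\psi(y^2)}\Big[e^{-\nu\psi(w^2)/4}+2\nu w\,e^{-\nu w^2-\nu/3}\Big].$$

If $\mu<16L$, take

$$Q=P\sum_{0\le k\le k_+}\frac{z^k}{k!}+D_{u_+}.\tag{1.3}$$

Otherwise let $d=\lfloor\sqrt{c/L}\rfloor$, let $\mathcal K$ consist of the multiples of $d$ in $(k_--d,\,k_++d)$, and take

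$$Q=\frac{P\,(1+S(z))+D_{u_-}+D_{u_+}}{1-3\zeta},\qquad S(z)=d\sum_{k\in\mathcal K}\frac{z^k}{k!}.\tag{1.4}$$

The infinite mixture obtained by expanding $e^z$ appears in Sun, Kong and Pal (2023). We thin it to an arithmetic progression. The terms $D_u$ act as defensive components in the sense of Hesterberg (1995).

**b) Inverse Gaussian mixture $\mathcal S_I$, for $\gamma>0$ and $\alpha\ge L$.** For $\xi\in\mathbb R$, put

$$p=p(\xi)=\frac{\xi+\sqrt{\xi^2+4c}}2,\qquad \kappa_y(\xi)=\frac{2c}{\sqrt\pi\,(p^2+c)}\,e^{-(yp-c/p)^2}.$$

As a function of $y$, $F(y)\kappa_y(\xi)$ is a kernel on the original scale, with shape $\alpha$ and rate $x_0^2+p^2$. With $\eta=2/(3\sqrt L)$, take

$$Q(y)=\frac{F(y)\,\eta\sum_{j=-6L}^{30L}\kappa_y(j\eta)+D(y)}{1-13\zeta},\qquad D(y)=e^{-7L/4-\alpha\psi(y)/4}.\tag{1.5}$$

The substitution $\xi=p-c/p$ underlies the inverse Gaussian generator of Michael, Schucany and Haas (1976). Choi, Du and Song (2021) combine it with Gauss–Hermite quadrature. We use the trapezoidal rule and bound its error uniformly in $c$.

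**c) Hermite mixture $\mathcal S_H$, for $\gamma\ge0$ and $\alpha\le L$.** Let $s=16\sqrt L$. The Hermite expansion $e^{sx-x^2}=\sum_ka_k(sx)^k/k!$ has coefficients

$$a_0=a_1=1,\qquad a_{k+1}=a_k-2ka_{k-1}/s^2.$$

Let $N$ be the first index with $a_{N+1}\le0$, and take

$$Q(y)=F(y)R(sx_0y),\qquad R(z)=e^{z^2/s^2-z}\sum_{k=0}^Na_k\frac{z^k}{k!}.\tag{1.6}$$

In terms of $X$, the components are $\mathcal G(2\alpha+k,\,s+2\gamma)$ for $0\le k\le N$.

**d) One shifted Gamma distribution $\mathcal S_*$, for $\alpha>1/2$.** The last instrument matches the first three derivatives of $\log h$ at the mode $m$. Contact of this order is also the idea behind the Gamma generator of Marsaglia and Tsang (2000).

---

**Algorithm 2** (Shifted Gamma rejection sampler: $\mathcal S_*$)

**Input:** $\alpha>1/2$ and $\gamma\in\mathbb R$.

1. Set $b=2\alpha-1$, $m=(\sqrt{\gamma^2+2b}-\gamma)/2$, $\rho=b+2m^2$, $\theta=b/\rho$ and $r=\rho/\theta^2$.
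2. Draw $V\sim\mathcal G(r+1,r)$ and $U\sim\mathrm{Uniform}(0,1)$. Set $v=(V-1)/\theta$.
3. Unless $v>-1$ and $\log U\le r\psi(V)-b\psi(1+v)-m^2v^2$, return to step 2.

**Output:** $m^2(1+v)^2$.

---

### 1.3. Combination and main results

Let $\mathcal S_L$ use $\mathcal S_P$ when $\gamma<0$, and $Q=F$ when $\gamma=0$. When $\gamma>0$, let it use $\mathcal S_H$ if $\alpha\le L$ and $\mathcal S_I$ otherwise. We charge unit cost for real arithmetic, comparisons, rounding, evaluations of $\exp$, $\log$ and $\Gamma$, and uniform and Gamma variates.

**Theorem 1.1.** *Let $L\ge4$ be an integer. For all $\alpha>0$ and $\gamma\in\mathbb R$, the sampler $\mathcal S_L$ draws exactly from (1.1), uses at most $40L$ Gamma components, and has acceptance rate at least $1-e^{-L}$. It can be implemented with set-up cost $O(L)$ and expected cost $O(1)$ per draw, where the implied constants are absolute.*

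Already $L=4$ gives a rate above 0.98 on the whole parameter space. For $\alpha>1$, one component is enough to exceed 0.8.

**Theorem 1.2.** *For $\alpha>1/2$ and $\gamma\in\mathbb R$, the sampler $\mathcal S_*$ is exact, and its acceptance rate satisfies*

$$A_*(\alpha,\gamma)\ge\Big(1+\frac{2m^2}{(2\alpha-1+2m^2)^2}\Big)^{-1}\ge1-\frac1{8\alpha-3}.$$

Thus $A_*>0.92$ for $\alpha\ge2$, and $A_*\to1$ uniformly in $\gamma$ as $\alpha\to\infty$.

For the converse, note that each instrument of Liu, Wichura and Drton (2012) has, on the square-root scale and for $x>0$, a density

$$\exp(b_0+b_1\log x+b_2x+b_3x^2).\tag{1.7}$$

The three types have $b_1=0$, $b_2=0$ or $b_3=0$. A *pencil* is a set of instruments of one type in which a second coefficient among $b_1,b_2,b_3$ is fixed. Examples are Gamma distributions on one scale with a common rate or a common shape, and normal distributions with a common variance. A mixture of these instruments is *$\ell$-regular* if all but at most $\ell$ of its components lie in one pencil.

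**Theorem 1.3.** *For each integer $\ell\ge0$ there is a constant $C\ge1$ with the following property. Let $n\ge1$, $\lambda\ge Cn$, $\alpha=(\lambda+1)/2$ and $\gamma=\pm\sqrt\lambda$. Every exact rejection sampler whose instrument is an $\ell$-regular mixture with at most $n$ components has rejection rate at least $e^{-C\lambda}$.*

The mixtures in $\mathcal S_L$ are 2-regular. Taking $\lambda=Cn$ therefore shows that, among $\ell$-regular mixtures with fixed $\ell\ge2$, the number of components needed for a uniform rejection rate $\varepsilon$ has exact order $\log(1/\varepsilon)$ as $\varepsilon\to0$.

### 1.4. Outline of the paper

Section 2 analyzes $\mathcal S_P$ and $\mathcal S_I$. Section 3 analyzes $\mathcal S_H$ and proves Theorem 1.2. Sections 4 and 5 prove Theorems 1.1 and 1.3, and Section 6 discusses limitations.

## 2. Rejection samplers on the original scale

We use the elementary relations

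$$\psi(y^2)=2\psi(y)+(y-1)^2,\qquad \psi(y)\ge\frac{(y-1)^2}{2(1\vee y)}.\tag{2.1}$$

A Gamma kernel $G$ with shape $r$ has $\|G\|=(\max G)J(r)/q$, where $J(r)=e^r\Gamma(r)/r^r$. Stirling's bounds give

$$\sqrt{2\pi/r}\le J(r)\le e^{1/(12r)}\sqrt{2\pi/r},\qquad r>0.\tag{2.2}$$

For both samplers we find a function $\bar Q$, computable in $O(1)$ operations, with

$$F\le Q\le\bar Q,\qquad\|\bar Q\|\le(1+e^{-L})\|F\|.\tag{2.3}$$

### 2.1. Poisson mixture: $\gamma<0$

**Lemma 2.1.** *Let $\gamma<0$. Let $u=u_+$, or let $u=u_-$ and $\mu\ge16L$. Put $W_u(z)=2u^{-\mu u^2}(e^{uz}-1)$. Then $PW_u\le D_u$ and $\|D_u\|\le12\zeta\|F\|$.*

*Proof.* In both cases $u\ge1/2$ and $\nu=cu^2\ge2L\ge8$. In particular $c\le4\nu$. Since $P(y)=\exp\{-\alpha\psi(y^2)-c(y^2+1)\}$, we have

$$PW_u=2e^{-c\chi}\,e^{-\alpha\psi(y^2)}\,e^{-\nu(w^2+1)}(e^{2\nu w}-1),\qquad\chi=2u^2\log u-u^2+1.$$

The inequality $u\log u\ge u-1$ gives $c\chi\ge c(u-1)^2=2L$.

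The function $4(w-1)^2-\psi(w^2)$ vanishes at 1 and has derivative $2(w-1)(3w-1)/w$. It is therefore nonnegative for $w\ge1/3$. For such $w$,

$$e^{-\nu(w^2+1)}(e^{2\nu w}-1)\le e^{-\nu(w-1)^2}\le e^{-\nu\psi(w^2)/4}.$$

For $w\le1/3$, use $e^{2\nu w}-1\le2\nu we^{2\nu/3}$ instead. This proves $PW_u\le D_u$.

By (2.1), $\|F\|\ge J(\alpha+c)/2$. The two kernels in $D_u/(2\zeta)$ have shapes $\alpha+\nu/4$ and $\alpha+1/2$, and maxima at most $1$ and $\sqrt{2\nu/e}\,e^{-\nu/3}$. Hence (2.2) and $c\le4\nu$ give

$$\frac{\|D_u\|}{2\zeta\|F\|}\le4e^{1/24}+\sqrt{2\nu/e}\,e^{-\nu/3}\,e^{1/6}\sqrt{8\nu}\le4e^{1/24}+32e^{-3}<6.\qquad\square$$

**Theorem 2.1.** *For $\alpha>0$ and $\gamma<0$, the envelope of $\mathcal S_P$ has at most $36L+2$ components and satisfies (2.3).*

*Proof.* Termwise comparison gives

$$\sum_{k\ge k_+}\frac{z^k}{k!}\le W_{u_+}(z),\qquad\sum_{1\le k\le k_-}\frac{z^k}{k!}\le W_{u_-}(z),\tag{2.4}$$

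the second inequality being for $\mu\ge16L$. If $\mu<16L$, then $k_+<36L$, and the theorem follows from (2.4) and Lemma 2.1 with $\bar Q=F+D_{u_+}$.

Suppose $\mu\ge16L$. Then $d\ge2$ and $d\ge\frac23\sqrt{c/L}$. As $k_+-k_-=8\sqrt{\mu L}$, we get $|\mathcal K|\le17L+3$, so there are at most $17L+8$ components. Also $k_-\ge\mu/4$, $d\le\mu/22$ and $\mu\ge64$. Thus $k-1\ge\mu/8$ for all $k\in\mathcal K$.

Summing over roots of unity gives

$$e^{-z}d\sum_{k\ge0,\ d\mid k}\frac{z^k}{k!}=\sum_{j=0}^{d-1}\exp\{z(e^{2\pi ij/d}-1)\}.$$

We have $1-\cos(2\pi j/d)\ge8j^2/d^2$ for $0\le j\le d/2$, and $\mu/d^2\ge2L$. Therefore

$$\Big|e^{-z}d\sum_{k\ge0,\ d\mid k}\frac{z^k}{k!}-1\Big|\le2\sum_{j\ge1}\zeta^{j^2}\le3\zeta\qquad(z\ge\mu/8).\tag{2.5}$$

We first show $Q\ge F$. Let $k_-\le z\le k_+$. The terms $z^k/k!$ increase in $k$ up to $z$ and then decrease. For a multiple $k\le k_--d$ of $d$, bound $dz^k/k!$ by the sum of the terms with indices $k+1,\dots,k+d$. For a multiple $k\ge k_++d$, use the indices $k-d+1,\dots,k$. These blocks are disjoint, so (2.4) and (2.5) yield

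$$(1-3\zeta)e^z\le S(z)+W_{u_-}(z)+W_{u_+}(z).$$

If $z<k_-$ or $z>k_+$, let $(u,k)$ be the corresponding pair $(u_\pm,k_\pm)$. Then $(u-1)z\ge(u-1)k\ge k\log u$, and $2(1-e^{-uz})\ge1-e^{-z}$. Hence $W_u(z)\ge e^z-1$. In every case, multiplying by $P$ and applying Lemma 2.1 gives $Q\ge F$.

For the upper bound, (2.5) implies $S(z)\le(1+3\zeta)e^z-d\le(1+3\zeta)(e^z-1)$ when $z\ge\mu/8$. For $k\in\mathcal K$, the function $z^k/(e^z-1)$ increases on $(0,\mu/8]$, because its logarithmic derivative is at least $(k-1-z)/z$. So $S(z)\le(1+3\zeta)(e^z-1)$ for all $z>0$, and we may take

$$\bar Q=\frac{(1+3\zeta)F+D_{u_-}+D_{u_+}}{1-3\zeta}.$$

Finally, $\|\bar Q\|/\|F\|\le(1+27\zeta)/(1-3\zeta)\le1+31\zeta\le1+e^{-L}$. $\square$

### 2.2. Inverse Gaussian mixture: $\gamma>0$

The next proof uses the usual contour shift for the trapezoidal rule (Trefethen and Weideman, 2014). The branch points $\pm2i\sqrt c$ of $p$ approach the real axis as $c\to0$, but they disappear from the even part of $\kappa_y$.

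**Lemma 2.2.** *For all $c,y,\eta>0$,*

$$\Big|\eta\sum_{j\in\mathbb Z}\kappa_y(j\eta)-1\Big|\le\mathcal E(y):=2\Big(1+\frac1y\Big)\sum_{j\ge1}\exp\Big(-\frac{\pi^2j^2}{\eta^2(1\vee y)^2}\Big).$$

*Proof.* Put $g(\xi)=\pi^{-1/2}e^{-(yp-c/p)^2}$, which has Gaussian decay in both directions. We have $d\xi=(1+c/p^2)\,dp$ and the classical integrals

$$\int_0^\infty e^{-(yp-c/p)^2}dp=\frac{\sqrt\pi}{2y},\qquad\int_0^\infty\frac c{p^2}e^{-(yp-c/p)^2}dp=\frac{\sqrt\pi}2.$$

Hence $\int\kappa_y=1$ and $2\int g=1+1/y$. Define

$$A(\xi)=\begin{pmatrix}\xi&\sqrt c\\ \sqrt c&0\end{pmatrix},\qquad B(\xi)=\{\xi^2-2c(y-1)\}I+(y^2-1)A(\xi)^2.$$

For real $\xi$, the eigenvalues of $A$ are $\pm p(\pm\xi)$. The squared second coordinates of its unit eigenvectors are $c/(p(\pm\xi)^2+c)$. The corresponding eigenvalues of $B$ are $(yp-c/p)^2$, evaluated at $p=p(\pm\xi)$. Thus the even part of $\kappa_y$ is

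$$\kappa^{\rm ev}(\xi)=\pi^{-1/2}\big[e^{-B(\xi)}\big]_{22},$$

which is entire.

For real $\xi$ and $\tau$, the Hermitian part of $B(\xi+i\tau)$ is $B(\xi)-\tau^2\operatorname{diag}(y^2,1)$. The operator norm of $e^{-B}$ is at most $e^{-\beta}$, where $\beta$ is the least eigenvalue of the Hermitian part of $B$. To see this, differentiate $|e^{-tB}v|^2$ in $t$. Consequently

$$|\kappa^{\rm ev}(\xi+i\tau)|\le e^{\tau^2(1\vee y)^2}\{g(\xi)+g(-\xi)\}.$$

Shifting the contour and optimizing over $\tau$ bounds the Fourier transform of $\kappa^{\rm ev}$ at $\omega$ by $(1+1/y)\exp\{-\omega^2/(4(1\vee y)^2)\}$. Poisson summation, with frequencies $\omega=2\pi j/\eta$, completes the proof. $\square$

**Theorem 2.2.** *For $\alpha\ge L$ and $\gamma>0$, the envelope (1.5) has $36L+2$ components and satisfies (2.3).*

*Proof.* Here $c<\alpha$, so (2.1) gives $e^{-\alpha\psi(y^2)}\le F(y)\le e^{-2\alpha\psi(y)}$. Together with (2.2), this yields

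$$\frac{F(y)}{D(y)}\le e^{-\frac74(\alpha\psi(y)-L)},\qquad\frac{\|D\|}{\|F\|}\le\frac{2e^{-7L/4}J(\alpha/4)}{J(\alpha)}\le4e^{1/12-7L/4}.\tag{2.6}$$

We claim that

$$\mathcal E(y)\le5\zeta\ \text{ if }\psi(y)\le1,\qquad\mathcal E(y)\le2e^{\psi(y)-1}\ \text{ for all }y>0.\tag{2.7}$$

Note that $\pi^2/\eta^2>22L$, and that $\psi(y)\le1$ forces $1/7<y<3.2$. For $y\le1$ we have $\mathcal E(y)\le5e^{-22L}/y$, which gives both claims. For $1\le y<3.2$ we have $\mathcal E(y)\le4\sum_{j\ge1}\zeta^{j^2}\le5\zeta$. For all $y\ge1$, comparison with an integral gives $\mathcal E(y)\le2\eta y/\sqrt\pi\le y/2\le2e^{y-2}/y$. This proves (2.7).

When $\psi(y)\ge1$, (2.6) gives $F/D\le e^{1-\psi(y)}$. Thus $\mathcal EF\le5\zeta F+2D$ everywhere, and

$$Q\le\bar Q:=\frac{(1+5\zeta)F+3D}{1-13\zeta}.$$

By (2.6) and $L\ge4$,

$$\frac{\|\bar Q\|}{\|F\|}-1\le e^{-L}\,\frac{18e^{-4}+12e^{1/12-3}}{1-13e^{-8}}\le e^{-L}\,\frac{0.33+0.65}{0.99}<e^{-L}.$$

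It remains to show $Q\ge F$. If $\alpha\psi(y)\ge L$, then $D\ge F$. Otherwise $\psi(y)<1$, so $1/7<y<3.2$, and $c(y-1)^2\le2L(1\vee y)$ by (2.1). Since $yp-c/p=\xi+(y-1)p$ and $0<p\le\sqrt c+(\xi\vee0)$,

$$yp-c/p\ge\xi/7-\sqrt{2L}\quad(\xi\ge0),\qquad yp-c/p\le\xi+\sqrt{6.4L}\quad(\xi\le0).$$

The extreme nodes in (1.5) are $20\sqrt L$ and $-4\sqrt L$. Both $20/7-\sqrt2$ and $4-\sqrt{6.4}$ exceed $\sqrt2$. Using $\kappa_y\le2g$ and comparing with integrals, the omitted nodes contribute at most $(7+1)\operatorname{erfc}(\sqrt{2L})\le8\zeta$ to $\eta\sum_j\kappa_y(j\eta)$. By Lemma 2.2 and (2.7), the retained nodes contribute at least $1-13\zeta$. Hence $Q\ge F$. $\square$

## 3. Rejection samplers on the square-root scale

### 3.1. Hermite mixture

**Theorem 3.1.** *For $0<\alpha\le L$ and $\gamma\ge0$, the envelope (1.6) has at most $39L$ components. The function $R$ is increasing, $Q\ge F$, and $\|Q\|\le(1+e^{-L})\|F\|$.*

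*Proof.* Put $K=s^2/8=32L$. For $k\le N$, the ratios $r_k=a_{k+1}/a_k$ satisfy

$$r_0=1,\qquad r_k=1-\frac{k}{4Kr_{k-1}}\le1-\frac k{4K}.$$

By induction, $r_k\ge1/2$ for $k\le K$. Hence $N\ge K+1$, and

$$a_K\le e^{-(K-1)/8}=e^{1/8-4L}.\tag{3.1}$$

The arithmetic–geometric mean inequality gives $r_{k-1}-r_k\ge\sqrt{k/K}-1$. This is at least $2(k-K)/(5K)$ for $K\le k\le2K$. Let $i=\lceil2\sqrt K\rceil\le K$. If $N>K+i$, then

$$0<r_{K+i}\le\tfrac34-\frac{i^2}{5K}<0,$$

which is impossible. Thus $N+1\le K+2\sqrt K+2\le39L$.

When $R$ is differentiated, the recurrence cancels all but two terms:

$$R'(z)=e^{z^2/(8K)-z}\,\frac{z^N}{N!}\Big(\frac{a_Nz}{4K}-a_{N+1}\Big)\ge0.\tag{3.2}$$

As $R(0)=1$, we get $Q\ge F$.

Let $V\sim\mathcal G(L,1)$. The density ratio of $X$ to $\sqrt V$ is proportional to $x^{2(\alpha-L)}e^{-2\gamma x}$, which is nonincreasing. Therefore

$$\|Q\|/\|F\|=E\,R(sX)\le E\,R(s\sqrt V).$$

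Integrate (3.2) against

$$\Pr(s\sqrt V>z)=e^{-z^2/(8K)}\sum_{j<L}\frac{z^{2j}}{j!\,(8K)^j},$$

using $a_N\le a_K$ and $-a_{N+1}\le Na_K/(4K)$. This gives

$$E\,R(s\sqrt V)-1\le a_K\sum_{k=N}^{N+1}\frac k{4K}\sum_{j<L}\frac{(k+2j)!}{k!\,j!\,(8K)^j}.$$

Here $(k+2j)!/k!\le(k+j+\frac12)^{2j}\le(40L)^{2j}$. The inner sum is thus at most $\sum_{j<L}(6.25L)^j/j!\le(6.25e)^L\le e^{3L}$. By (3.1),

$$E\,R(s\sqrt V)-1\le\tfrac{78}{128}e^{1/8}e^{-L}<e^{-L}.\tag{3.3}$$

This proves the last assertion. $\square$

**Remark 3.1.** Small values of $s$ are also useful. For $s=4$ we have $N=4$ and $(a_0,\dots,a_4)=(1,1,\frac78,\frac58,\frac{19}{64})$. For $\alpha\le1$ and $\gamma\ge0$, (3.2) and comparison with $V\sim\mathcal G(1,1)$ give $\|Q\|/\|F\|\le\sum_{k\le4}(k+1)a_k/8=615/512$. So five components achieve a rate above 0.83 in that region.

### 3.2. One shifted Gamma distribution

*Proof of Theorem 1.2.* Write $x=m(1+v)$. Since $2m^2+2\gamma m=b$,

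$$H(v):=h(x)/h(m)=\exp\{-b\psi(1+v)-m^2v^2\},\qquad v>-1.$$

Set $H(v)=0$ for $v\le-1$. The proposal for $v$ has density proportional to $G(v)=\exp\{-r\psi(1+\theta v)\}$ on $(-1/\theta,\infty)$, where $0<\theta<1$. Put $\sigma(v)=-G'/G=\rho v/(1+\theta v)$. For $v>-1$,

$$-\frac{H'}H=\frac{bv}{1+v}+2m^2v=\sigma(v)\Big(1+\theta(1-\theta)\frac{v^2}{1+v}\Big).\tag{3.4}$$

So the derivative of $\log(G/H)$ has the sign of $v$. As $G(0)=H(0)$, we obtain $G\ge H$, and the sampler is exact.

Let $\Delta=G-H\ge0$. This function is absolutely continuous, is $O(v^4)$ at 0, and vanishes at both ends of $(-1/\theta,\infty)$. By (3.4), almost everywhere,

$$\Delta+\frac{\Delta'}\sigma=\theta(1-\theta)\frac{v^2}{1+v}H.$$

Integration by parts on each side of 0 gives $\int\Delta'/\sigma=\int\Delta/(\rho v^2)\ge0$. Also, by (3.4),

$$\int H=-\int vH'\ge b\int\frac{v^2}{1+v}H.$$

Combining these relations,

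$$\frac1{A_*}-1=\frac{\int\Delta}{\int H}\le\frac{\theta(1-\theta)}b=\frac{2m^2}{\rho^2}\le\frac1{4b}.$$

The theorem follows because $4b+1=8\alpha-3$. $\square$

## 4. Combining the rejection samplers

*Proof of Theorem 1.1.* For $\gamma=0$, $F$ is itself a Gamma kernel. Otherwise Theorems 2.1, 2.2 and 3.1 give exactness, the number of components, and an acceptance rate of at least $(1+e^{-L})^{-1}\ge1-e^{-L}$.

The kernels and their masses are found in $O(L)$ operations. An alias table, built in $O(L)$ further operations, performs step 1 of Algorithm 1 at constant cost (Vose, 1991). Evaluating $Q$ in step 3 costs $O(L)$. It therefore suffices to give a constant-cost test that accepts without this evaluation, except with probability $O(1/L)$.

For $\mathcal S_P$ and $\mathcal S_I$, accept at once if $U\le F(Y)/\bar Q(Y)$. By (2.3), this test fails with probability

$$\frac{\|Q(1-F/\bar Q)\|}{\|Q\|}\le\frac{\|\bar Q-F\|}{\|F\|}\le e^{-L}.$$

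For $\mathcal S_H$, precompute $R_1=R(s\sqrt{2L})$, and accept at once if $x_0^2Y^2\le2L$ and $U\le1/R_1$. This is valid because $R$ is increasing. For $V\sim\mathcal G(L,1)$, Stirling's and Chernoff's bounds give

$$\frac{(2/e)^L}{2e\sqrt L}\le e^{-2L}\frac{(2L)^{L-1}}{(L-1)!}\le\Pr(V>2L)\le(2/e)^L.$$

Markov's inequality and (3.3) now give $R_1-1\le2e\sqrt L\,2^{-L}$. The proposal is within total variation distance $e^{-L}$ of the target, and $T$ is stochastically at most $V$. So the test fails with probability at most

$$(2/e)^L+e^{-L}+2e\sqrt L\,2^{-L}=O(1/L).$$

Each trial thus has bounded expected cost. By Wald's identity, so does each draw. $\square$

These mixtures are 2-regular. In $\mathcal S_P$, only the first kernel of each $D_u$ has a rate other than $\alpha+c$. In $\mathcal S_I$, all kernels except $D$ have shape $\alpha$ on the original scale. In $\mathcal S_H$, all kernels share one rate.

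## 5. A lower bound on the rejection rate

The idea is that a short exponential sum cannot be very small along an imaginary segment. Ma, Wu and Yang (2024) use a related trigonometric obstruction for normal location mixtures. We need two classical facts.

First, Turán's first main theorem (Turán, 1984) implies that, for complex $w_j$ and $|z_j|=1$,

$$\max_{n<k\le2n}\Big|\sum_{j=1}^nw_jz_j^k\Big|\ge(4e)^{-n}\Big|\sum_{j=1}^nw_j\Big|.\tag{5.1}$$

Second, there is an absolute $\beta\in(0,1)$ such that every entire function $\Delta$ satisfies

$$\sup_{|z|\le1}|\Delta|\le\Big(\int_{-1}^1|\Delta|\Big)^\beta\Big(3\sup_{|z|\le3}|\Delta|\Big)^{1-\beta}.\tag{5.2}$$

Indeed, apply the two-constants theorem (Ransford, 1995, Section 4.3) to $\int_0^z\Delta$ in the domain $\{|z|<3\}\setminus[-1,1]$. Take $\beta$ to be the minimum on $|z|=2$ of the harmonic measure of the slit. This bounds the primitive on that circle by the right side of (5.2), and Cauchy's estimate gives the claim.

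*Proof of Theorem 1.3.* If the theorem fails, there is a sequence of samplers whose rejection rates $\varepsilon$ satisfy

$$\lambda/n\to\infty,\qquad\lambda^{-1}\log\varepsilon\to-\infty.$$

We pass to subsequences freely, and estimates are meant for all late terms. We may fix the sign of $\gamma$, the number of exceptional components, the type of the pencil, and which of its coefficients varies.

*Step 1: reduction to an exponential sum.* The density of $X/\sqrt\lambda$ is

$$H(v)\propto\exp\{\lambda(\log v\mp2v-v^2)\},$$

and $H\ge e^{-O(\lambda)}$ on $[1,2]$. Let $R$ be the instrumental density of $v$ divided by $(1-\varepsilon)H$. Then $R\ge1$ and $\int(R-1)H\le\varepsilon/(1-\varepsilon)$. Hence

$$\int_1^2(R-1)\,dv\le e^{-\lambda}.\tag{5.3}$$

By (1.7), $R=\sum_ie^{\varphi_i}$, with each $\varphi_i$ in the span of $1,\log v,v,v^2$. Every instrument lacks one of the last three terms. So the largest absolute coefficient $\Lambda_i$ of $\varphi_i$ is at least $\lambda$.

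For each exceptional $i$, we may assume that $\varphi_i/\Lambda_i$ converges to a nonzero element of this span. The limit is nonpositive on $[1,2]$ by (5.3). Being analytic, it is negative there except at finitely many points.

Use as coordinate $u$ whichever of $\log v,v,v^2$ has the varying coefficient in the pencil. The pencil contributes $S(u)e^{-\Phi(u)}$ to $R$. Here $S$ is a positive combination of at most $n$ real exponentials. The function $\Phi$ is a combination of the other two of $\log v,v,v^2$, with largest absolute coefficient $\Lambda\ge\lambda$. We may assume that $\Phi/\Lambda$ converges. By linear independence, its limit is not affine in $u$.

There are therefore a fixed compact $u$-interval $I$ of positive length, within the image of $[1,2]$, and a constant $\kappa\in(0,1)$ such that:

- the exceptional terms of $R$ sum to at most $e^{-\kappa\lambda}$ on $I$;
- $|\Phi''|\ge\kappa\Lambda$ on $I$;
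- $\Phi$ is analytic on a fixed complex neighborhood of $I$, where $|\Phi''|,|\Phi'''|\le\Lambda/\kappa$.

*Step 2: localization.* Fix a small $\delta>0$ and put $\rho=\delta\sqrt{\lambda/\Lambda}\le\delta$. Disjoint subintervals of length $8\rho$ cover at least half of $I$. By (5.3), the mean of $R-1$ on one of them is $O(e^{-\lambda})$. On that subinterval, whose center we call $u_0$, the mean of $|Se^{-\Phi}-1|$ is at most $2e^{-\kappa\lambda}$. Define

$$\tilde\Phi(z)=\Phi(u_0+\rho z)-\Phi(u_0)-\rho z\Phi'(u_0),\qquad\tilde S(z)=S(u_0+\rho z)\,e^{-\Phi(u_0)-\rho z\Phi'(u_0)}.$$

Then $\tilde S$ is again a positive combination of at most $n$ real exponentials. Put $\tau=\rho^2|\Phi''(u_0)|/2$, so that

$$\kappa\delta^2\lambda/2\le\tau\le\delta^2\lambda/(2\kappa).\tag{5.4}$$

For $\delta$ small enough, we have $26\tau\le\beta\kappa\lambda$, and Taylor's theorem gives

$$\tilde\Phi(z)=\pm\tau z^2(1+\omega(z)),\qquad|\omega(z)|\le\tfrac12\quad(|z|\le4).\tag{5.5}$$

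Thus $\Delta=\tilde S-e^{\tilde\Phi}$ satisfies $\int_{-4}^4|\Delta|\le16e^{24\tau-\kappa\lambda}$. For $|z|\le3$, positivity and convexity give

$$|\tilde S(z)|\le\tilde S(\operatorname{Re}z)\le\tfrac12\int_{-4}^4\tilde S=O(e^{24\tau}).$$

The proof of (5.2) needs analyticity only near $|z|\le3$, so it applies to $\Delta$. We obtain

$$\sup_{|z|\le1}|\Delta|=O(e^{24\tau-\beta\kappa\lambda})=O(e^{-2\tau}).$$

Since $\tau\to\infty$, it follows that $\tilde S(0)\to1$.

*Step 3: contradiction.* If the sign in (5.5) is negative, then $\tilde S(\pm1)\to0$, which contradicts convexity. If it is positive, then $|\tilde S(it)|\le2e^{-\tau/8}$ for $1/2\le t\le1$. Applying (5.1) at the points $t=k/(2n)$ gives $(4e)^{-n}\tilde S(0)\le2e^{-\tau/8}$. Hence $\tau=O(n)$, which contradicts (5.4) and $\lambda/n\to\infty$. $\square$

## 6. Conclusion

Explicit Gamma mixtures attain any acceptance rate below 1 on the entire extended Gamma family, including the region $\alpha<1/2$, $\gamma<0$. A rejection rate $\varepsilon$ needs $O(\log(1/\varepsilon))$ components and set-up operations, after which the expected cost of a draw is bounded independently of $\varepsilon$.

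The constant 40 has not been optimized, and we have made no timing comparisons. When the parameters change after every draw, as in Gibbs sampling, set-up matters, and the samplers of Theorem 1.2 and Remark 3.1 are the more natural choices in their ranges. Our lower bound concerns regular mixtures only. We do not know whether mixtures with freely varying shapes and rates can achieve a uniform rejection rate $\varepsilon$ with $o(\log(1/\varepsilon))$ components.
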